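# Meeting Probability of Two Aging Copies of the Spherical p-Spin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how unlikely it is that two copies of the pure spherical $p$-spin model ($p\ge3$), with the same couplings and independent random initial conditions and noises, come close to each other. Once a set of histories of vanishing probability is discarded, the probability is exponentially small in $N$, at a rate bounded below uniformly in time and temperature. Times are finite as $N\to\infty$, or at most $N^{1/7}$ at zero temperature. The relaxation therefore stays spread over exponentially many regions of phase space. At zero temperature their long-time entropy is within a $p$-independent constant of the threshold complexity, and a blurred snapshot retains extensive information on the initial condition. For small overlaps, at zero temperature and long times, we compute the rate exactly: it is that of the flat measure on threshold states.

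PACS numbers 02.50, 05.40, 75.10, 89.70

---

The solution of Cugliandolo and Kurchan [1] describes the aging of the spherical $p$-spin model as an endless drift towards the threshold level, during which the magnetization and all correlations decay. Their dynamical equations have since been derived rigorously [2], and the threshold energy has been confirmed in the low-temperature limit [3].

These results concern a single history. They do not say whether different histories remain dispersed or are slowly funnelled into a few common valleys. The typical overlap of two copies [4] does not decide the matter either: for independent starts it vanishes also when $p=2$, where funnelling does occur.

Franz and Virasoro [5] proposed that the entropy of the visited states tends to the threshold complexity. They assumed that all threshold states have equal basins of attraction, and noted that a dynamical calculation was out of reach (see also refs. [6,7]). Rigorous concentration estimates [2,8] rest on Gronwall's lemma, and their rates vanish as time grows. As far as we know, not even the positivity of this entropy at long times has been established.

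This suggests a question: what is the probability that two independent copies meet, and does its exponential rate survive aging? The purpose of this paper is to show that it does, for every $p\ge3$.

We consider two configurations $x_t,x'_t$ on the unit sphere of $\mathbb R^N$. They share the couplings and have independent uniform initial conditions and independent noises. The temperature $T\ge0$ may be any function of time with finitely many constant pieces. A time $t$ is *admissible* if it is fixed as $N\to\infty$, or if $T\equiv0$ and $t\le N^{1/7}$. Activated times are thus excluded.

A *typical event* $\Omega$ is a condition on the couplings and on the initial condition and noise of one copy, whose probability tends to one. The same condition for the second copy is $\Omega'$. Put

$$
E=2\sqrt{\frac{p-1}{p}},\qquad \Sigma_{th}=\frac12\log(p-1)-\frac{p-2}{p},
$$

$$
I_{th}(c)=\frac12\log\frac{1-c^{2p-2}}{1-c^2}-E^2\,\frac{c^p-c^{2p-2}}{1-c^{2p-2}+(p-1)c^{p-2}(1-c^2)} .
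$$

For $p\ge3$ we prove the following.

*i.* There is a nondecreasing function $\sigma_p(c)>0$ on $(0,1)$, depending only on $p$, such that for every admissible $t$ and a suitable typical event

$$
\mathbb P\Big(\Omega\cap\Omega',\ \sup_{s,s'\le t}|x_s\cdot x'_{s'}|\ge c\Big)\le e^{-N\sigma_p(c)+o(N)} .
$$

One has $\sigma_p(1/9)\ge0.0019$. For each $\epsilon>0$ there is an $L$ such that $\sigma_p(c)\ge-\frac12\log(1-c^2)-\epsilon$ whenever $p(1-c^2)\ge L$.

*ii.* Given the couplings, let $\mathcal N(t,r)$ be the least number of balls of radius $r<1/\sqrt2$ whose union contains $x_t$ with probability at least $1/2$. For admissible $t$ and $\epsilon>0$, with probability tending to one,

$$
N^{-1}\log\mathcal N(t,r)\ge\sigma_p(1-2r^2)-\epsilon .
$$

If $T=0$ from some time on, then also $N^{-1}\log\mathcal N(t,r)\le\Sigma_{th}+\epsilon$ with probability tending to one, for every sufficiently large fixed $t$. Moreover $\Sigma_{th}-\sup_c\sigma_p(c)$ is bounded by a constant independent of $p$.

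*iii.* Let $T\equiv0$ and $t\le N^{1/7}$. Let $y$ be any noisy observation of $x_t$ whose angle with $x_t$ is at most $\frac12\arccos c$ with probability tending to one. The mutual information between $x_0$ and $y$, given the couplings, is at least $N\sigma_p(c)-o(N)$. Yet the magnetization $x_t\cdot x_0$ tends to zero when $t\to\infty$ after $N\to\infty$.

*iv.* Let $T\equiv0$. There is a $\bar c_p>0$ such that, for $0<c\le\bar c_p$, $\epsilon>0$ and every sufficiently large fixed $t$, a suitable typical event satisfies

$$
\limsup_{N\to\infty}\Big|\frac1N\log\mathbb P\big(\Omega\cap\Omega',\ x_t\cdot x'_t\ge c\big)+I_{th}(c)\Big|\le\epsilon .
$$

The typical events are constructed explicitly below. They say that each copy, taken alone, behaves as mean-field theory requires.

The model with $p=2$ is different. At $T=0$ and large $t$ its configuration is close to the span of the top $\epsilon N$ eigenvectors of the coupling matrix. Hence $N^{-1}\log\mathcal N(t,r)$ vanishes at long times, and *i* fails.

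We now fix the model. Let $\mathrm{Sym}^kV$ denote the symmetric $k$-tensors on a space $V$, with the Euclidean norm $|\cdot|$. We write $x^k=x^{\otimes k}$, and $X[u]$ for the contraction of $X$ with a tensor $u$ of lower order. The couplings $J$ form a centred Gaussian element of $\mathrm{Sym}^p\mathbb R^N$ with covariance $1/N$ times the identity, and

$$
H=-Nh(x),\qquad h(x)=\langle J,x^p\rangle .
$$

This is the rotation-invariant form of the model, which includes repeated indices, as in refs. [2,3]. Our energy unit differs from that of ref. [1] by a factor $\sqrt2$. The Langevin equation is

$$
dx=\Big(\nabla h(x)-T\tfrac{N-1}{N}x\Big)dt+\sqrt{2T/N}\,(1-xx^\top)\,dB,\qquad \nabla h(x)=p\big(J[x^{p-1}]-h(x)x\big). \tag{1}
$$

Let $\|J\|$ be the norm of $J$ as a multilinear form. A net argument gives a $K=K(p)$ with $\mathbb P(\|J\|>K)\le e^{-N}$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Hilbert–Schmidt norm.

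---

We first recall the static meaning of the quantities above, which the proofs do not use. The threshold states are the critical points with $h=E$, and $\Sigma_{th}$ is their complexity [9]. The Kac–Rice exponent for pairs of them at overlap $c$ is $2\Sigma_{th}-I_{th}(c)$ [10]. Thus $I_{th}$ is the annealed rate function for the overlap of two threshold states drawn with equal weights, and $I_{th}(1^-)=\Sigma_{th}$. Statement *iv* says that the true dynamics reproduces it on an interval.

Our method compares the *subspaces* explored by the two copies. It uses sequential Gaussian conditioning [11]. It also borrows likelihood ratios of adaptive measurements from lower bounds on query complexity [12], and the restriction to typical events from the conditioned second moment method [13]. The new ingredient is a barrier against the overlap of the two subspaces whose height does not depend on their dimension.

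---

Let us describe the subspace explored by one copy. An *exploration* is a sequence of vectors $g_1,\dots,g_d$ with $d\le N^{0.3}$. We write $V_\alpha=\mathrm{span}(g_1,\dots,g_\alpha)$ and $e_\alpha$ for the Gram–Schmidt basis. The first $m\ge1$ vectors are *seeds*: independent, nonzero, rotation-invariant random vectors, independent of $J$. For $\alpha>m$,

$$
g_\alpha=\sqrt p\,J[u_\alpha],\qquad u_\alpha\in\mathrm{Sym}^{p-1}V_{\alpha-1}.
$$

The $u_\alpha$ are orthonormal, and the coordinates of $u_\alpha$ in the basis $e$ are measurable functions of the Gram matrix of $g_1,\dots,g_{\alpha-1}$. For seeds we put $u_\alpha=0$.

One step makes available any contraction $J[\psi]$ with $\psi\in\mathrm{Sym}^{p-1}V_{\alpha-1}$. It suffices to take for $u_\alpha$ the normalized part of $\psi$ orthogonal to the earlier $u$'s, or a default choice if that part vanishes.

For admissible $t$ there is an exploration such that

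$$
\sup_{s\le t}\ \mathrm{dist}(x_s,V_d)\to0\quad\text{in probability}. \tag{2}
$$

Indeed, when $\|J\|\le K$ the drift in (1) is bounded and Lipschitz on bounded sets, uniformly in $N$. Dropping the projection from the noise changes its integral by $O(N^{-1/2})$. For fixed $t$, Gronwall's lemma then shows that the Euler scheme with step $\delta$ has a uniform error that tends to zero in probability as $\delta\to0$ and $N\to\infty$, jointly. Its seeds are $x_0$ and the nonzero noise increments, and it uses one contraction per step. Taking $\delta=1/\log N$ gives (2).

For $T\equiv0$ and $t=N^{1/7}$ we use Taylor series instead. The drift is a polynomial. Hence there is a $\delta_0(p)>0$ such that a solution started in $|x|\le2$ is holomorphic, and bounded by $3$, for complex times $|s|\le2\delta_0$. Its Taylor polynomial of order $n$ costs $n$ contractions and has error at most $3\cdot2^{-n}$ on $[0,\delta_0]$. We restart at intervals $\delta_0$. Errors grow by at most a factor $e^{Ct}$, so $n=O(t)$ gives a total error below $e^{-t}$, with $d=O(t^2)\le N^{0.3}$.

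Next we identify what an exploration reveals about $J$. Put $v\circ u=\sqrt p\,\mathrm{Sym}(v\otimes u)$. Then $\langle J,v\circ u\rangle=\sqrt p\,v\cdot J[u]$ and

$$
\langle v\circ u,v'\circ u'\rangle=(v\cdot v')\langle u,u'\rangle+(p-1)\langle u[v'],u'[v]\rangle . \tag{3}
$$

The first $\alpha$ steps reveal exactly the projection $J_\alpha$ of $J$ on

$$
W_\alpha=\mathrm{span}\{v\circ u_\beta:\ v\in\mathbb R^N,\ \beta\le\alpha\}.
$$

By induction, the component of $J$ orthogonal to $W_\alpha$ is conditionally a centred Gaussian with covariance $1/N$. We compare $J_\alpha$ with

$$
\tau_\alpha=\sum_{\beta\le\alpha}e_\beta\circ u_\beta .
$$

Let $\alpha>m$. By (3), the map $v\mapsto v\circ u_\alpha$ embeds $V_{\alpha-1}^\perp$ isometrically in $W_\alpha\ominus W_{\alpha-1}$, with codimension less than $\alpha$. The projection of $J$ on its image is $\ell\,e_\alpha\circ u_\alpha$, where $\ell>0$ and $N\ell^2$ is a $\chi^2$ variable with $N-\alpha+1$ degrees of freedom. The increments of $J_\alpha-\tau_\alpha$ are therefore mutually orthogonal and have mean square at most $4\alpha/N$. So the event

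$$
\Omega_0=\{\,|J_\alpha-\tau_\alpha|\le N^{-1/6}\ \text{for all }\alpha\le d\,\}
$$

fails with probability at most $4d^2N^{-2/3}\to0$.

---

We now take two copies. We keep the whole first exploration and the first $k$ steps of the second, and form the $d\times k$ matrix $Q_k=(e_\alpha\cdot e'_\beta)$.

In coordinates, let $U$ be the map $e_\alpha\mapsto u_\alpha$. It has norm at most one, and it determines $\tau$. Define $U'$ likewise. For a $d\times k$ matrix $Q$ put

$$
A=-\log\det(1-Q^\top Q),\qquad \rho=U^\top Q^{\otimes(p-1)}U',\qquad D=-\tfrac12\log\det(1-\rho^\top\rho),
$$

$$
b=\langle\tau_d,Q^{\otimes p}\tau'_k\rangle,\qquad F=\tfrac12A-D-b .
$$

A subscript $k$ denotes the value at $Q_k$. There $\rho_{\alpha\beta}=\langle u_\alpha,u'_\beta\rangle$ and $b=\langle\tau_d,\tau_k'\rangle$.

Fix $c_*<1$ and suppose $\|Q_{k-1}\|\le c_*$. Let $\Pi,\Pi'$ be the projections on $W_d,W'_k$. There is a linear map, with squared singular values between $(1+c_*)^{-1}$ and $(1-c_*)^{-1}$, that makes $V_d$ and $V'_{k-1}$ orthogonal. By (3), its $p$-th tensor power makes $W_d$ and $W'_k$ orthogonal; this uses $p\ge3$. Consequently

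$$
\|\Pi\Pi'\|\le1-\Big(\frac{1-c_*}{1+c_*}\Big)^p . \tag{4}
$$

Let $\mathbb P_0$ be the law under which the second copy has its own independent couplings. Condition on the first exploration and on the seeds of the second. Under $\mathbb P$, the second copy examines a Gaussian tensor with mean $J_d$ and covariance $(1-\Pi)/N$. Under $\mathbb P_0$ the mean is zero and the covariance is $1/N$.

Each step measures a projection on a subspace determined by the earlier steps. Its conditional density is therefore the same as if all the subspaces had been fixed in advance. The ratios of these densities multiply to the joint density of $(\Pi J,\Pi'J)$ for fixed subspaces, divided by its two marginals:

$$
\frac{d\mathbb P}{d\mathbb P_0}=\det(1-\Pi'\Pi\Pi')^{-1/2}\exp N\Big(\langle J_d,J'_k\rangle-\tfrac12|Y|^2\Big). \tag{5}
$$

Here $Y$ is the shortest tensor with $\Pi Y=\Pi J'_k$ and $\Pi'Y=\Pi'J_d$. To check the exponent, note that the shortest tensor with projections $J_d$ and $J'_k$ is $J_d+J'_k-Y$. Its squared norm is $|J_d|^2+|J'_k|^2-2\langle J_d,J'_k\rangle+|Y|^2$.

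To evaluate the determinant, split each $v$ in $v\circ u$ into its parts inside and outside $\bar V=V_d+V'_{k-1}$. By (3), the outer parts of $W_d$ and $W_k'$ are orthogonal to the inner parts, and their cross Gram matrix is $1_{\bar V^\perp}\otimes\rho$. The inner parts have dimension at most $2d^2$ and are controlled by (4). Since $\|\rho\|\le c_*$, we have $D_k=O(d)$, and the prefactor in (5) is $e^{ND_k+O(d^2)}$.

As $|\tau_d|^2\le d$, we also have $|b_k|\le d$, and $\langle J_d,J'_k\rangle=b_k+o(1)$ on $\Omega_0\cap\Omega_0'$.

Under $\mathbb P_0$ the two frames are independent and uniformly distributed. By rotation invariance they are independent of the two Gram matrices, hence of $U,U',\Omega_0,\Omega_0'$. Thus $Q_k$ is a corner of a Haar orthogonal matrix, and has density [14]

$$
e^{O(d^2\log N)}\det(1-Q^\top Q)^{(N-d-k-1)/2} \tag{6}
$$

on a set of volume at most $2^{d^2}$. Combining (5) and (6) and dropping $|Y|^2$, we obtain for fixed $a,\phi>0$

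$$
\mathbb P\big(\Omega_0\cap\Omega_0',\ A_{k-1}<a,\ F_k\ge\phi\big)\le e^{-N\phi+o(N)}, \tag{7}
$$

uniformly in $k\le d$.

Define

$$
\Phi(a)=\frac a2-\sup\{D+b:\ A\le a\},
$$

where the supremum runs over all dimensions, all matrices $Q$ of norm less than one, and all $U,U'$ of the above triangular form. We claim that

$$
\mathbb P(\Omega_0\cap\Omega_0',\ A_d\ge a)\le e^{-N\Phi(a)+o(N)} . \tag{8}
$$

We may assume $\Phi(a)>0$. Let $k$ be the first index with $A_k\ge a$, and multiply the last column of $Q_k$ by $\lambda\in[0,1]$. Then $A=A_{k-1}-\log(1-\gamma\lambda^2)$ for some $\gamma\in(0,1]$, which is convex in $\lambda$. No $u'_\beta$ with $\beta\le k$ involves $e'_k$, so $D$ is constant and $b$ is affine in $\lambda$. Hence $F$ is convex in $\lambda$.

At the value of $\lambda$ where $A=a$ we have $F\ge\Phi(a)$, so the same holds at one of the endpoints. At $\lambda=1$, $F=F_k$. At $\lambda=0$, $F\le F_{k-1}$, because $D_k\ge D_{k-1}$. Since $F_0=0$, the event in (7) occurs with $\phi=\Phi(a)$ for some index. A union bound proves (8).

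Now set

$$
\sigma_p(c)=\sup\{\Phi(a):\ 0<a<-\log(1-c^2)\}.
$$

Let $\Omega$ be the intersection of $\Omega_0$ with the event that the distance in (2) is below a tolerance tending slowly to zero. On $\Omega\cap\Omega'$, an overlap at least $c$ in absolute value forces $\|Q_d\|\ge c-o(1)$. So (8) gives the inequality in *i*.

---

It remains to bound $D+b$ independently of the dimensions. Let $c_1\ge c_2\ge\dots$ be the singular values of $Q$, padded with zeros, and $f_i$ a basis of left singular vectors. We label the normalized symmetric monomials in the $f_i$ by occupation numbers $n=(n_i)$, and write $c^n=\prod c_i^{n_i}$. Put

$$
\Lambda=\sum_{|n|=p-1}c^{2n}\le|Q|^{2p-2}.
$$

Since $|\rho|^2\le\Lambda$, we have, when $\Lambda<1$,

$$
D\le-\tfrac12\log(1-\Lambda). \tag{9}
$$

In the singular bases $b=\sum_{|n|=p}c^n\tau_n\tau'_n$. By Cauchy–Schwarz it suffices to bound $\sum c^n\tau_n^2$, the primed sum being treated in the same way. From $\tau=\sum_if_i\circ Uf_i$ we get

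$$
\tau_n=\sum_{i:\,n_i>0}\sqrt{n_i}\;U_{n-1_i,\,i}. \tag{10}
$$

Here $U_{n,i}$ are the entries of $U$, and $n-1_i$ is $n$ with $n_i$ lowered by one. Every row and column of $U$ has sum of squares at most one. Two applications of Cauchy–Schwarz give, for any real matrix $Q$,

$$
\sum_nc^n\tau_n^2\le p\sum_{n,i}c^nc_i\,U_{n,i}^2\le p\,|Q|\sqrt\Lambda,\qquad\text{hence}\quad |b|\le p\,|Q|^p . \tag{11}
$$

As $|Q|^2\le A$, it follows that for $a<1$

$$
\Phi(a)\ge\frac a2+\frac12\log(1-a^{p-1})-p\,a^{p/2}. \tag{12}
$$

For $p\ge3$ this is positive for all small $a$, and it exceeds $0.0019$ at $a=1/81$.

For the last assertion of *i* we show that $D+b$ is uniformly small when $e^A\le p/L$ and $L$ is large. We may assume $p\ge L\ge64$. In the rest of this part $C$ denotes absolute constants. Put $w=p(1-c_1^2)\ge L$.

We use an elementary bound. If $0\le y_i\le1-\delta$, then $1-(1+\delta)y_i\ge(1-y_i)^2$. Expanding the product of geometric series gives

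$$
\sum_{|n|=j}y^n\le(1+\delta)^{-j}\prod_i(1-y_i)^{-2}. \tag{13}
$$

If $w\ge p^{1/3}$, this yields $\Lambda\le p^2(1+p^{-2/3})^{1-p}$. Since $|Q|^2\le\log p$, the bounds (9) and (11) then tend to zero as $L\to\infty$.

Suppose now $w<p^{1/3}$. We have $\prod_{i\ge2}(1-c_i^2)^{-1}\le w$, so $c_2^2\le1-1/w$. Because $4w^2\le p$,

$$
c_1^2\Big(1+\frac1w\Big)\ge1+\frac1{2w},\qquad \frac{c_2}{c_1}\le1-\frac1{4w},\qquad c_1^{p-1}\le e^{-w/4}.
$$

Applying (13) to $(c_i^2)_{i\ge2}$,

$$
\Lambda\le\sum_{|n|=p-1}(p-n_1)^2c^{2n}\le c_1^{2p-2}w^2\sum_{j\ge0}(j+1)^2\Big(1+\frac1{2w}\Big)^{-j}\le Cw^5e^{-w/2}. \tag{14}
$$

This controls $D$. For $b$ we separate the term $i=1$ in (10):

$$
\sum_{|n|=p}c^n\tau_n^2\le2p\sum_{|n|=p-1}c^nU_{n,1}^2+2\sum_{|n|=p-1}\sum_{i\ge2}(p-n_1)\,c^nc_i\,U_{n,i}^2 . \tag{15}
$$

By Cauchy–Schwarz, (14) and $\sum_{i\ge2}c_i^2\le w$, the second term is at most $Cw^3e^{-w/4}$.

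In the first term the factor $p$ is removed by causality. With $Q_+=\sum c_if_if_i^\top$, the sum equals $\langle Uf_1,Q_+^{\otimes(p-1)}Uf_1\rangle$. Put

$$
\delta_\alpha=\sum_{\beta\ge\alpha}(f_1\cdot e_\beta)^2,\qquad \kappa=\frac{p-1}{4w}.
$$

A unit vector $v\in V_{\alpha-1}$ has $(v\cdot f_1)^2\le1-\delta_\alpha$, so $v\cdot Q_+v\le c_1(1-\delta_\alpha/4w)$. The compression of $Q_+^{\otimes(p-1)}$ to $\mathrm{Sym}^{p-1}V_{\alpha-1}$ thus has norm at most $c_1^{p-1}e^{-\kappa\delta_\alpha}$.

Split $f_1$ into the blocks of coordinates on which $l\le\kappa\delta_\alpha<l+1$, for $l=0,1,\dots$ Block $l$ has squared norm at most $(l+1)/\kappa$. The map $U$ sends it into $\mathrm{Sym}^{p-1}V_{\alpha-1}$, where $\alpha$ is its last index. By the triangle inequality, the first term of (15) is at most

$$
\frac{2p\,c_1^{p-1}}{\kappa}\Big(\sum_{l\ge0}\sqrt{l+1}\,e^{-l/2}\Big)^2\le Cwe^{-w/4}.
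$$

All these bounds vanish as $L\to\infty$, which completes the proof of *i*.

Take $\epsilon=1$ in *i* and, for $p>L$, $1-c^2=L/p$. This gives $\sup_c\sigma_p(c)\ge\Sigma_{th}-\frac12\log L-1$, an inequality that is trivial for $p\le L$. This is the last claim of *ii*.

---

The lower bounds in *ii* and *iii* follow quickly. Fix $0<\sigma<\sigma_p(c)$.

For *ii* take $c=1-2r^2$. Given $J$, let $\mu_J$ be the law of $x_t$ restricted to $\Omega$. By Markov's inequality and *i*, with probability tending to one, $\mu_J$ has mass at least $3/4$ and $\mu_J^{\otimes2}(x\cdot x'\ge c)\le e^{-N\sigma}$. Two points of the sphere in a ball of radius $r$ have overlap at least $c$. Cut the union of the $\mathcal N$ balls into disjoint pieces, one in each ball, of masses $\mu_i$. Then

$$
\frac1{16}\le\Big(\sum_i\mu_i\Big)^2\le\mathcal N\sum_i\mu_i^2\le\mathcal Ne^{-N\sigma}.
$$

For *iii*, draw a list of $\lfloor e^{N\sigma}\rfloor$ independent uniform initial conditions, and let $x_0$ be a uniformly chosen entry. Knowing $J$, the list and $y$, look for the entries that satisfy $\Omega$ and whose configuration at time $t$ is within an angle $\frac12\arccos c$ of $y$. By *i* and a union bound, with probability tending to one the true entry is the only one.

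By Fano's inequality, $y$ then carries at least $N\sigma-o(N)$ nats about the chosen index, given $J$ and the list. Given $J$, the observation depends on the index and the list only through $x_0$. So it carries at least as much information about $x_0$.

---

For the remaining statements we need to know where a zero-temperature descent ends. The answer was predicted in ref. [1], and its low-temperature counterpart is proved in ref. [3]. We give a short derivation in the form we need.

We use the *monomial exploration*. Its tensors $u_{m+1},u_{m+2},\dots$ list all normalized symmetric monomials of degree $p-1$ in $e_1,e_2,\dots$, ordered by their largest index $j(\alpha)$. Note that $j(\alpha)<\alpha$. In coordinates, $\tau$ is now a deterministic tensor with nonnegative entries.

For a finitely supported vector $z$ write $Z=\sum z_\alpha e_\alpha$ and $\tau(z)=\langle\tau,z^p\rangle$. We take $d$ fixed and so large that $z^{p-1}$ lies in the span of the $u_\alpha$. On $\Omega_0$, the vector $J[Z^{p-1}]$ then has coordinates $\tau[z^{p-1}]+o(1)$.

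It follows that the coordinates of an Euler scheme with fixed step converge, as $N\to\infty$, to those of the same recursion with $\tau$ in place of $J$. The noise increments become positive multiples of basis vectors. For a small step all limiting coordinates are nonnegative. In particular $h(x_s)$, $|\nabla h(x_s)|$ and $x_s\cdot x_0$ have deterministic limits.

Suppose $T=0$ from some time on. Then $dh/ds=|\nabla h|^2$, so the limit of $|\nabla h(x_s)|$ is square integrable at large times. It is also Lipschitz in $s$ there, so it tends to zero. Hence, for any $\eta>0$ and all large fixed $t$, there is a deterministic unit vector $z\ge0$ with

$$
|x_t-Z|\le\eta,\qquad \big|\tau[z^{p-1}]-\tau(z)z\big|\le\eta . \tag{16}
$$

The first inequality holds with probability tending to one. If $T\equiv0$, it holds on all of $\Omega_0\cap\{\|J\|\le K\}$ for large $N$.

We show that $\tau(z)\to E$ and $z_1\to0$ as $\eta\to0$. The upper bound is a form of the algorithmic threshold of refs. [8,15]. Put

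$$
q_j=\sum_{i\le j}z_i^2,\qquad \pi_\alpha=\langle u_\alpha,z^{p-1}\rangle,\qquad \omega(q)=\sqrt{p-1}\,q^{(p-2)/2}.
$$

Then $\tau(z)=\sqrt p\sum_{\alpha>m}z_\alpha\pi_\alpha$ and $\sum_{j(\alpha)=j}\pi_\alpha^2=\int_{q_{j-1}}^{q_j}\omega^2$. For each nonzero term use $2z_\alpha\pi_\alpha\le\omega(q_j)z_\alpha^2+\pi_\alpha^2/\omega(q_j)$, with $j=j(\alpha)\le\alpha-1$. As $\omega$ is increasing,

$$
\tau(z)\le\frac{\sqrt p}{2}\Big(\int_{q_m}^1\omega+\int_0^1\omega\Big)\le E\Big(1-\frac12z_1^p\Big). \tag{17}
$$

For the lower bound fix a small $\gamma>0$. Write $z=y+v$, where $v$ collects the coordinates beyond $k$, and $k$ is the least index with $|v|\le\gamma$. Either $|v|\ge\gamma/2$ or $z_k\ge\gamma/2$. In the second case, (16) at the index $\alpha>k$ with $u_\alpha=e_k^{p-1}$ gives $2z_\alpha\ge(\gamma/2)^{p-1}/\sqrt p-\eta$. In both cases $|v|$ stays away from zero as $\eta\to0$.

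On sequences supported beyond $k$, define

$$
S\xi=\sqrt{p-1}\;U^\top\mathrm{Sym}\big(\xi\otimes(y/|y|)^{p-2}\big),
$$

using the full list of monomials. This is an isometry of that space into itself, with nonnegative entries. The polynomial $\tau(y+\xi)$ is the sum of $\sqrt{p(p-1)}\,|y|^{p-2}\,\xi\cdot S\xi$ and further terms with nonnegative coefficients. Differentiating at $\xi=v$ and using (16), we get the coordinatewise inequality

$$
(S+S^\top)v\le\lambda v+O(\eta),\qquad \lambda=\frac{2\tau(z)}{E\,|y|^{p-2}},
$$

where the error is a vector of norm $O(\eta)$.

Since $S^\top S=1$, the operator $(S+S^\top)^{2n}$ dominates entrywise the identity times the Catalan number $\mathrm{Cat}_n$. Iterating the inequality gives $\mathrm{Cat}_n\le\lambda^{2n}+O_n(\eta/|v|)$. Letting $\eta\to0$, then $n\to\infty$, then $\gamma\to0$, we find $\liminf\tau(z)\ge E$.

Together with (17), this proves the claim. Since $e_1=x_0$, the magnetization vanishes and *iii* is complete. We may also replace $\tau(z)$ by $E$ in (16).

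For the upper bound in *ii* it now suffices to cover the set

$$
\mathcal M=\{x:\ |\nabla h(x)|\le\eta,\ |h(x)-E|\le\eta\}
$$

for small $\eta$. At a fixed point of the sphere, $h$ and the $N-1$ components of $\nabla h$ are independent centred Gaussians, of variances $1/N$ and $p/N$. The Hessian $\mathcal H$ is $\sqrt{p(p-1)}$ times a GOE matrix, minus $ph$ [9].

Fix a small $\theta>0$. Lipschitz spectral statistics of the GOE concentrate at speed $N^2$, so a net argument makes the semicircle law hold uniformly on the sphere, as in ref. [15]. The semicircle average of $\log|\lambda-2|$ is $1/2$. Hence, for $\eta\le\theta$ and with probability tending to one, throughout $\mathcal M$

$$
\frac1{2N}\log\det(\mathcal H^2+\theta^2)\le\frac12\log p(p-1)+\frac12+o_\theta(1).
$$

Attach to each $x\in\mathcal M$ the tangent ellipsoid $|\mathcal Hv|^2+\theta^2|v|^2\le\varrho^2$. Lift it to the sphere by $v\mapsto\sqrt{1-|v|^2}\,x+v$, which does not decrease area. Choose $\varrho$, and then $\eta$, small enough. By Taylor's formula the resulting patch lies within distance $r/3$ of $x$, and inside the set

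$$
\{|\nabla h|\le(1+\theta)\varrho,\ h\ge E-\theta\}.
$$

The expected area of this set is at most the volume of an $(N-1)$-ball of radius $\varrho$ multiplied by $\exp N\big(\frac12-\frac12\log p-\frac12E^2+o_\theta(1)\big)$.

A maximal $r$-separated subset of $\mathcal M$ has disjoint patches, and its balls of radius $r$ cover $\mathcal M$. By Markov's inequality its cardinality is at most

$$
\exp N\Big(1+\tfrac12\log(p-1)-\tfrac12E^2+o_\theta(1)\Big)=e^{N(\Sigma_{th}+o_\theta(1))}
$$

with probability tending to one. This completes *ii*.

---

Finally we compute the rate in *iv*. Let $T\equiv0$, use the monomial exploration, and take $\Omega=\Omega_0\cap\{\|J\|\le K\}$, with $z$ as in (16). Constants now depend on $p$ only, and not on $d$ or $t$.

Let $Q=Q_d$ and fix a small $r_0\le1/2$. By (4)–(6), uniformly on $|Q|\le r_0$, the density of $Q$ restricted to $\Omega_0\cap\Omega_0'$ is $e^{-N\mathcal I(Q)+o(N)}$, where

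$$
\mathcal I=\tfrac12A-D-b+\tfrac12|Y|^2 .
$$

Here $Y$ is evaluated with $\tau,\tau'$ in place of $J_d,J_d'$, and $\mathcal I$ is continuous. Write

$$
q=Z\cdot Z'=z\cdot Qz,\qquad Q=q\,zz^\top+\Delta,
$$

so that $z\cdot\Delta z=0$ and $|Q|^2=q^2+|\Delta|^2$. We shall show that $\Delta=0$ is optimal up to $O(\eta)$.

Since $c_1\ge|q|$, the logarithmic series and (9) give

$$
\tfrac12A\ge-\tfrac12\log(1-q^2)+\tfrac12|\Delta|^2,\qquad D\le-\tfrac12\log(1-q^{2p-2})+Cr_0|\Delta|^2 . \tag{18}
$$

Both are equalities at $\Delta=0$.

Expand $b$ in powers of $\Delta$. The linear term is $pq^{p-1}\,\tau[z^{p-1}]\cdot\Delta\,\tau[z^{p-1}]$, which is $O(\eta)$ by (16). The higher terms are bounded by polarizing (11). Therefore

$$
b=E^2q^p+O(\eta+r_0|\Delta|^2). \tag{19}
$$

Let $Y_0$ be the shortest symmetric tensor with

$$
Y_0[Z^{p-1}]=Eq^{p-1}Z',\qquad Y_0[Z'^{\,p-1}]=Eq^{p-1}Z .
$$

It lives on the plane of $Z$ and $Z'$. It is the shortest tensor with prescribed scalar products against $Z^p,\ Z'\circ Z^{p-1}\in W_d$ and $Z'^{\,p},\ Z\circ Z'^{\,p-1}\in W_d'$. The Gram matrix of these four tensors is uniformly invertible, and the four prescribed values are $O(r_0)$.

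On $W_d$ the scalar products of $Y$ are those of $\tau'$. The projection of $Z$ on $V'_d$ has coordinates $qz+\Delta^\top z$, with $\Delta^\top z\perp z$. By (16), the terms linear in $\Delta$ are again $O(\eta)$. The same holds with the copies exchanged, so the four scalar products of $Y$ differ from those of $Y_0$ by $O(\eta+|\Delta|^2)$. Consequently

$$
|Y|^2\ge|Y_0|^2-C(\eta+r_0|\Delta|^2). \tag{20}
$$

At $\Delta=0$ this is sharp. Every vector of $V_d$ orthogonal to $Z$ is then orthogonal to $V'_d$. So any $X\in\mathrm{Sym}^p(V_d'+\mathbb RZ)$ satisfies $X[u_\alpha]=\langle u_\alpha,Z^{p-1}\rangle X[Z^{p-1}]$. The shortest tensor with the same contraction against $Z^{p-1}$ belongs to the same space, and hence has the same projection on $W_d$. This gives $|\Pi X|\le\sqrt p\,|X[Z^{p-1}]|$.

Taking $X=Y_0-\tau'$ we get $|\Pi(Y_0-\tau')|\le C\eta$, and likewise $|\Pi'(Y_0-\tau)|\le C\eta$. By (4), $|Y|\le|Y_0|+C\eta$.

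To evaluate $|Y_0|$, put $X_0=E(Z^p+Z'^{\,p})-Y_0$. Then

$$
\tfrac12|Y_0|^2-E^2q^p=\tfrac12|X_0|^2-E^2 .
$$

The tensor $X_0$ is the shortest one for which both $Z$ and $Z'$ are critical points at level $E$. Let $\xi=(Z'-qZ)/\sqrt{1-q^2}$, and define $\xi'$ symmetrically. By symmetry $X_0$ is a combination of $Z^p+Z'^{\,p}$ and $\xi\circ Z^{p-1}+\xi'\circ Z'^{\,p-1}$, and its scalar products with them are $2E$ and $0$. By (3), their Gram matrix is $2M$, with

$$
M=\begin{pmatrix}1+q^p&\sqrt{p(1-q^2)}\,q^{p-1}\\[2pt] \sqrt{p(1-q^2)}\,q^{p-1}&1-q^p+(p-1)(1-q^2)q^{p-2}\end{pmatrix}.
$$

Here $\det M=1-q^{2p-2}+(p-1)(1-q^2)q^{p-2}$. Hence

$$
\tfrac12|X_0|^2-E^2=E^2\big[(M^{-1})_{11}-1\big]=-E^2\,\frac{q^p-q^{2p-2}}{\det M}.
$$

Collecting (18)–(20), for $r_0$ small enough we obtain on $|Q|\le r_0$

$$
\mathcal I(Q)\ge I_{th}(q)+\tfrac14|\Delta|^2-C\eta,\qquad \mathcal I(q\,zz^\top)\le I_{th}(q)+C\eta . \tag{21}
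$$

Reduce $r_0$ so that $\Phi(r_0^2)>0$ and the analytic function $I_{th}(q)=q^2/2+O(q^3)$ increases on $[0,r_0]$. Choose $\bar c_p<r_0/2$ with $I_{th}(\bar c_p)<\Phi(r_0^2)$.

By (8), all matrices with $|Q|>r_0$ together contribute at most $e^{-N\Phi(r_0^2)+o(N)}$. The event $\|J\|>K$ contributes at most $e^{-N}$. Both are negligible for $c\le\bar c_p$ and small $\eta$.

On $\Omega\cap\Omega'$ we have $|x_t\cdot x_t'-q|\le2\eta$. The first inequality in (21) therefore bounds the rate in *iv* from below by $I_{th}(c-2\eta)-C\eta$. The second, used in a small neighbourhood of $(c+3\eta)zz^\top$, bounds it from above by $I_{th}(c+3\eta)+C\eta$. Since $\eta$ can be made arbitrarily small by taking $t$ large, *iv* follows.

---

The picture that emerges is the following. When two explored subspaces begin to overlap, they pay an entropic price of order $|Q|^2$. The common couplings refund only an amount of order $|Q|^p$. Neither estimate depends on the length of the histories, so for $p\ge3$ aging cannot wear the barrier down.

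At zero temperature this gives a precise sense to the coexistence of weak and true ergodicity breaking described in ref. [1]. Each history loses its overlap with its starting point. Yet exponentially many histories remain apart, and a rough look at the present configuration tells which of them is being followed.

Two points remain open. We have not shown that the entropy in *ii* equals $\Sigma_{th}$, as proposed in ref. [5]; for $p=3$ our bounds are $0.0019$ and $\Sigma_{th}\approx0.0132$. Equality at $T=0$ would follow if *iv* held for all $c<1$. Also, at positive temperature our estimates do not separate the contribution of the initial condition from that of the noise, so *iii* is proved only at $T=0$.
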